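# Coin Sampling from Rough Initial Densities: Only $d+1$ Moments of a Gaussian Are Guaranteed in Dimension $d\ge 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Coin Wasserstein gradient descent is the infinite-particle form of coin sampling, a family of samplers without learning rates. Its convergence bound relies on a condition on transport maps that is not known to be checkable. We determine what survives without this condition when the objective is the KL divergence to $\mathcal N(0,I_d)$ and the exact gradients are bounded by $L$ at every step. The averaged iterates always recover the mean and the total variance of the target. For $d\ge2$, nothing more is guaranteed: given any law $\nu$ with these $d+1$ moments, any $\varepsilon>0$ and any sufficiently large $L$, some initial density keeps every iterate within Wasserstein distance $\varepsilon$ of $\nu$. For $d\geq 2$, convergence also fails, from a suitable initial density, for every $L$ and every initial wealth. For $d=1$, the averaged iterates converge in KL divergence at rate $O(\log^2T/\sqrt T)$. The bad initial densities have a Lipschitz log-ratio to the target and are obtained by a Baire category argument.

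## 1. Introduction

Sampling from a distribution $\pi$ on $\mathbb R^d$ can be posed as the minimisation of the Kullback–Leibler (KL) divergence $\mathrm{KL}(\mu|\pi)$ over the Wasserstein space (Jordan et al., 1998; Wibisono, 2018). For log-concave $\pi$ this objective is geodesically convex. A tuned Wasserstein gradient descent therefore has error $O(T^{-1/2})$ after $T$ steps, as long as its gradients stay bounded (Guo et al., 2022, Theorem 8).

Sharrock & Nemeth (2023) removed the learning rate by letting each particle play the betting game of Orabona & Pál (2016). They obtained a comparable rate under an extra condition on transport maps, and asked whether simpler hypotheses suffice. The condition is assumed again by Sharrock et al. (2023), and Sharrock & Nemeth (2025) report that guarantees are still missing even for log-concave targets.

Two lines of work bear on this question without settling it. First, geodesic convexity implies convexity along every coupling, which is what the Euclidean analysis needs, if the functional is differentiable (Parker, 2024), or continuous with $d\ge2$ (Cavagnari et al., 2023). The KL divergence is neither. Second, Xu & Li (2024; 2025) show that the forward Euler scheme can fail for the KL divergence. In their examples the gradient ceases to exist, which a gradient bound rules out.

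In this paper, we ask which distributions coin sampling can produce when the target is a standard Gaussian and the exact gradients exist and remain bounded forever. For $d\ge2$, allowing any gradient bound and passing to the closure, the answer is precisely the set of laws with mean zero and second moment $d$. For example, all the iterates can remain arbitrarily close to a distribution on two points. In dimension one, by contrast, the extra condition is unnecessary for this target.

The construction combines the geometry of the betting rule with two existing ideas. One is relaxation by Young measures (Kinderlehrer & Pedregal, 1991). The other is the Baire category method for differential inclusions, in the form used by Kirchheim (2003) and De Lellis & Székelyhidi (2009).

## 2. Preliminaries

### 2.1. Notation

Throughout, $\pi=\mathcal N(0,I_d)$, and we identify measures with their densities. We write $W_2$ for the quadratic Wasserstein distance. We write $d_{\rm BL}$ for the bounded Lipschitz distance, whose test functions are $1$-Lipschitz and bounded by $1$. The closed centred ball of radius $R$ is $B_R$, and the standard basis is $(\mathbf e_j)$. For $L>0$, set $\kappa=1/L$ and
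$$\mathcal M_L=\{\text{probability measures } e^{\psi}\pi:\ \psi\text{ is }L\text{-Lipschitz}\}.$$
At $\mu\in\mathcal M_L$, the Wasserstein gradient of $\mathrm{KL}(\cdot|\pi)$ exists and equals $\nabla\log(\mu/\pi)$ (Ambrosio et al., 2008, Theorem 10.4.9). Its norm is at most $L$.

### 2.2. Coin Wasserstein Gradient Descent

Fix an initial wealth $w_0>0$. A *path* is a sequence of outcomes $\gamma=(c_t)_{t\ge1}$ in $B_1$. Together with a starting point $x_0$, it determines
$$S_t=\sum_{s\le t}c_s,\qquad y_t=\frac{w_{t-1}S_{t-1}}{t},\qquad w_t=w_{t-1}+\langle c_t,y_t\rangle,\qquad x_t=x_0+y_t. \tag{1}$$
The wealth $w_t$ is always positive, and the bet $y_t$ depends only on the path.

Algorithm 1 of Sharrock & Nemeth (2023), applied to the KL divergence, draws $x_0\sim\mu_0$ and uses
$$c_t=-\kappa\,\nabla\log\frac{\mu_t}{\pi}(x_t),\qquad \mu_t=\mathrm{Law}(x_t). \tag{2}$$
Its output is $\mu_T$ or $\bar\mu_T=\frac1T\sum_{t=1}^T\mu_t$. We call $(\mu_t)_{t\geq 0}$ an **$L$-run** if $\mu_t\in\mathcal M_L$ for all $t$. A run is determined by $\mu_0=\mu_1$, and it satisfies their Assumptions 3.1 (geodesic convexity) and 3.2 (bounded gradients) at every horizon.

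Their remaining hypothesis, Assumption B.1, reads $|v|^2-|\tilde v|^2\le2L^2T\log K$. Here $v$ and $\tilde v$ are sums of $T$ gradients, evaluated along the optimal transport maps and along the maps of the algorithm, respectively. With $K\geq 1$, the resulting bound is
$$\mathrm{KL}(\bar\mu_T|\pi)=O\Big(\sqrt{(\log T+\log K)/T}\Big). \tag{3}$$

## 3. The Limits of Coin Sampling

### 3.1. A Relaxed Betting Game

Let $\Omega=\mathbb R^d\times B_1^{\mathbb N}$ be the space of pairs $(x_0,\gamma)$, with the product topology. For a finite signed measure $P$ on $\Omega$, define
$$\alpha_t(P)=\int\delta_{x_t}\,dP,\qquad J_t(P)=\int c_t\,\delta_{x_t}\,dP,\qquad \mathrm{Res}_t(P)=J_t(P)+\kappa D\alpha_t(P),$$
where $Dk=\nabla k+xk=\pi\nabla(k/\pi)$ in the sense of distributions.

A probability measure is **balanced** if its residual $\mathrm{Res}=(\mathrm{Res}_t)_{t\geq 1}$ vanishes. This says that (2) holds after conditioning on $x_t$. Gamblers at the same position may thus receive different outcomes, provided that the average is correct. Unlike (2), the condition is linear in $P$.

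Write $k\otimes\gamma$ for the measure $k(x_0)dx_0\otimes\delta_\gamma$, and $\mathbf 0$ for the zero path. Then
$$\mathrm{Res}_t(k\otimes\gamma)=c_t\,k(\cdot-y_t)+\kappa D[k(\cdot-y_t)]. \tag{4}$$
A path is *fading* if $|S_t|\le\sqrt t/4$ for all large $t$. It is *tame* if $\sup_t|c_t|<1$, $\sup_t|y_t|<\infty$, and either it is fading or $\liminf_t|y_t|>0$.

An **ensemble** is a probability measure $\sum_i k_i\otimes\gamma_i$ with countably many tame paths and weights $0\le k_i\in C_c^\infty$. By a partition of unity, smooth weights without compact support are also allowed.

### 3.2. Theoretical Results

We begin with what the algorithm does guarantee. Constants in the next two results depend only on $d$, $L$ and $w_0$, and $T\ge2$.

**Proposition 3.1.** *For every $d\geq 1$, every $L$-run satisfies*
$$\Big|\int x\,d\bar\mu_T\Big|+\Big|\int|x|^2d\bar\mu_T-d\Big|=O\Big(\sqrt{\log T/T}\Big).$$

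**Proposition 3.2.** *If $d=1$, every $L$-run satisfies $\mathrm{KL}(\bar\mu_T|\pi)=O(\log^2T/\sqrt T)$.*

*Proof.* See App. B. ∎

In higher dimensions, the moments in Proposition 3.1 are the only constraints.

**Theorem 3.3.** *Let $d\ge2$ and $w_0>0$, and let $\nu$ be a probability measure with finite second moment. The following are equivalent.*

1. *$\int x\,d\nu=0$ and $\int|x|^2d\nu=d$.*
2. *For every $\varepsilon>0$ and all sufficiently large $L$, some $L$-run has $\sup_{t\ge0}W_2(\mu_t,\nu)\le\varepsilon$.*
3. *For every $\varepsilon>0$, there are $L$ and an $L$-run with $\liminf_TW_2(\bar\mu_T,\nu)\le\varepsilon$.*

The failure of convergence does not itself require a large gradient bound.

**Theorem 3.4.** *Let $d\ge2$. For every $L>0$ and $w_0>0$, some $L$-run has $\liminf_T\mathrm{KL}(\bar\mu_T|\pi)>0$.*

*Proof.* See App. E. ∎

The gradient bound alone gives Assumption B.1 with $\log K=T/2$. In view of (3), Theorem 3.4 shows that this trivial linear growth cannot be improved in general.

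Both theorems are first proved for the relaxed game, and then transferred by the following result.

**Theorem 3.5.** *Let $d\ge2$. For every balanced ensemble $P$ and every $\varepsilon>0$, some $L$-run has $\sup_{t\ge1}d_{\rm BL}(\mu_t,\alpha_t(P))\le\varepsilon$.*

*Proof.* See App. D. ∎

The number $d+1$ has a geometric explanation, which App. C makes precise. The gamblers that we construct sit near $x_0+Y(\sigma)$, where $\sigma=S_t/\sqrt t$ and $Y(\sigma)\propto\sigma e^{|\sigma|^2/2}$. For a vector field $f$, the sum $\sum_t\langle c_t,f(x_t)\rangle$ is then governed by line integrals of $\langle f(x_0+Y(\sigma)),d\sigma\rangle$. When $d=1$, this form is always closed. When $d\ge2$, it is closed for all $x_0$ only if $f(x)=b+\lambda x$. Gamblers travelling around loops can therefore sustain a permanent error in any other Stein identity.

## 4. Discussion

For a standard Gaussian target in dimension $d\ge2$, exact bounded gradients force coin sampling to learn $d+1$ moments and no more. Thus Assumption B.1 cannot be replaced by smoothness or strong log-concavity of the target. A general convergence theorem must restrict the initial density or the iterates, or modify the algorithm.

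Our initial densities are not explicit, and their log-ratios to the target are only shown to be Lipschitz. We make no claim about smooth initial densities, or about the kernelised, adaptive and finite-particle variants. Whether a smooth run with bounded gradients can fail in dimension two is left open.

## A. Background

### A.1. Balanced Measures

The set $\mathcal M_L$ is convex, and its members are bounded by $C_Le^{L|x|}\pi$. By the Arzelà–Ascoli theorem it is compact in $L^1$. Hence weak and $L^1$ convergence agree on it.

**Lemma A.1.** *If $P$ is balanced, then $\alpha_t\in\mathcal M_L$ and $\mathbb E_P[c_t|x_t]=-\kappa\nabla\log(\alpha_t/\pi)(x_t)$. If also*
$$V_t(P):=\inf_f\int|c_t-f(x_t)|^2dP=\int|c_t|^2dP-\int\frac{|J_t|^2}{\alpha_t}\,dx$$
*vanishes for all $t$, then the measures $\alpha_t$ form an $L$-run.*

*Proof.* Since $|J_t|\le\alpha_t$, the measure $u=\alpha_t/\pi$ satisfies $|\nabla u|\le Lu$. So do its mollifications, which therefore have $L$-Lipschitz logarithms. Passing to the limit gives $\alpha_t\in\mathcal M_L$, and the conditional expectation is $J_t/\alpha_t$. If $V_t=0$, then $c_t$ equals this conditional expectation, which is (2). ∎

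### A.2. The Wealth Process

For $t\ge1$, set $\sigma_t=S_t/\sqrt t$, $A_t=w_te^{-|\sigma_t|^2/2}$ and $a_t=A_t/\sqrt t$. Then
$$y_{t+1}=\tfrac{t}{t+1}\,a_t\,\sigma_t\,e^{|\sigma_t|^2/2}. \tag{5}$$
Let $z_t=\langle c_t,S_{t-1}\rangle/t$, so that $w_t=(1+z_t)w_{t-1}$. Expanding $|S_t|^2$ gives, for $t\ge2$,
$$\log\frac{A_t}{A_{t-1}}=\log(1+z_t)-z_t+\frac{|\sigma_{t-1}|^2-|c_t|^2}{2t}. \tag{6}$$
Consequently, with a constant depending only on a bound for $|\sigma_t|$,
$$\log\frac{a_t}{a_{t-1}}=\frac{\Psi(\sigma_t,c_t)}{2t}+O(t^{-3/2}),\qquad\Psi(\sigma,c)=|\sigma|^2-1-|c|^2-\langle c,\sigma\rangle^2. \tag{7}$$
On a fading path, $\Psi\le-15/16$ eventually, so $a_t\to0$ and $y_t\to0$.

We also use the Krichevsky–Trofimov wealth bound. Every path satisfies $A_t\ge w_0/(K_1\sqrt t)$ for a universal constant $K_1$ (Orabona & Pál, 2016; see also Sharrock & Nemeth, 2023, App. B).

## B. Convergence Results

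### B.1. Proposition 3.1

Let $Z=\max(1,w_0,|y_1|,\dots,|y_{T+1}|)$ and $\Theta=1+\max_{t\le T}|\sigma_t|^2$. By (6) and (1), for $2\le t\le T$,
$$2\log(A_t/A_{t-1})\le|\sigma_{t-1}|^2/t\le\min(1,2Z^2/A_{t-1}^2).$$
Since $e^x\le1+2x$ on $[0,1]$, we get $A_t^2\le A_{t-1}^2+4Z^2$, and so $A_t\le2Z\sqrt t$.

If $|\sigma_t|\le1$, then $w_t\le\sqrt eA_t$. Otherwise $w_t=(t+1)|y_{t+1}|/|S_t|\le2Z\sqrt t$. In both cases $w_t\le4Z\sqrt t$, and the wealth bound then gives $\Theta\le C\log(2TZ)$.

The laws $\mu_t$ have uniform Gaussian tails and $|y_t|\le|x_t|+|x_0|$. Hence $Z=O(\sqrt{\log T})$ and $\Theta=O(\log T)$ in every $L^p$, $p<\infty$. It follows that $S_T$ and $w_T$ are $O(\sqrt{T\log T})$ in $L^2$. Integration by parts in (2) gives
$$\mathbb ES_T=-\kappa T\int x\,d\bar\mu_T,$$
$$\mathbb E\big[w_T-w_0+\langle S_T,x_0\rangle\big]=\sum_{t\le T}\mathbb E\langle c_t,x_t\rangle=-\kappa T\int(|x|^2-d)\,d\bar\mu_T,$$
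and the result follows. ∎

### B.2. Proposition 3.2

The function $\psi=\log(\bar\mu_T/\pi)$ is $L$-Lipschitz. The Stein equation $f'-xf=\psi-\int\psi\,d\pi$ therefore has a solution with $|f|\le2L$ and $|f'|\le L$ (Chen et al., 2011, Lemma 2.4). Jensen's inequality gives $\int\psi\,d\pi\le0$, so
$$\mathrm{KL}(\bar\mu_T|\pi)\le\int(f'-xf)\,d\bar\mu_T=\frac LT\,\mathbb E\sum_{t\le T}c_tf(x_t).$$

Put $Y_t(s)=A_ts\,e^{s^2/(2t)}/(t+1)$, so that $y_{t+1}=Y_t(S_t)$. Let $G_t(s)=\int_0^sf(x_0+Y_t(r))\,dr$, and suppose that $4\Theta\le t<T$. For $|s|\le|S_t|+1$ we have $|Y_t'(s)|\le Cw_t\Theta/t$. Hence
$$c_{t+1}f(x_{t+1})=G_t(S_{t+1})-G_t(S_t)+O(Z\Theta/\sqrt t).$$
For $0<|s|\le|S_{t+1}|$ we have $|Y_{t+1}(s)|\le Z$. Also $z_{t+1}^2\le\Theta/t\le1/4$, so (6) gives $|\log(Y_t(s)/Y_{t+1}(s))|\le C\Theta/t$. Therefore
$$G_t(S_{t+1})=G_{t+1}(S_{t+1})+O(Z\Theta^{3/2}/\sqrt t).$$

The sum now telescopes. The boundary terms and the first $\min(T,4\Theta+2)$ summands contribute $O(\sqrt{T\Theta})$. The total is $O(Z\Theta^{3/2}\sqrt T)$, whose expectation is $O(\sqrt T\log^2T)$. ∎

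## C. Ensembles with a Prescribed Residual

From now on $d\ge2$. Fix $\kappa_0\ge\kappa$. In this appendix, constants may depend on $d$, $w_0$, $\kappa_0$, support radii and orders of differentiation. They do not depend on $\kappa$ unless we say so.

Let $E_R$ be the space of sequences $g=(g_t)_{t\ge1}$ of smooth vector fields supported in $B_R$, with $\|g\|_m=\sup_t\|g_t\|_{C^m}<\infty$ for all $m$. These norms define its topology. The *moments* of a field $\varphi$ are $\int\varphi$ and $\int\langle x,\varphi\rangle$. Let $E_R^0$ consist of the sequences in $E_R$ whose terms all have zero moments.

*Moving* weight $k$ to $\gamma$ means adding $k\otimes\gamma-k\otimes\mathbf 0$. A signed $k\in C_c^\infty$ can be split into non-negative parts of comparable norms, as $(k+\|k\|_\infty\chi)-\|k\|_\infty\chi$ with a fixed cutoff $\chi$.

An ensemble is *quiet* if $x_0\sim\pi$ and its paths are fading, with $|y_t|$ bounded by a constant of the above kind. For a quiet ensemble, $\alpha_t\to\pi$ weakly.

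### C.1. Summable Residuals

**Lemma C.1.** *There is $\delta>0$ with the following property. Let $g_t$ be smooth fields with $g_1=g_2=0$ and $|g_t|\le\delta t^{-7/6}(1+|x|)^{-3}\pi$. Then $g$ is the residual of a quiet ensemble that dominates $\frac14\pi\otimes\mathbf 0$.*

*Proof.* We first create two groups of gamblers with different wealth. By (4),
$$\mathrm{Res}_t(\pi\otimes\gamma)=(c_t+\kappa y_t)\,\pi(\cdot-y_t).$$
Write $*$ for the choice $c_t=-\kappa y_t$. For a small vector $u\ne0$, let
$$\gamma'=(u,-u,0,0,\dots),\qquad\gamma''=(u,(1-\kappa w_0)u,*,*,\dots),\qquad\gamma'''=(-u,*,*,\dots).$$
A starred step does not increase the wealth. It multiplies $S_{t-1}$ by $1-\kappa w_{t-1}/t$, which has modulus at most $\max(1,2\kappa_0w_0/t)$. So $\sup_t|S_t|\le C|u|$, and the three paths are tame and fading for a fixed small $u$. Both $\gamma'$ and $\gamma''$ have $y_2=w_0u/2$. It follows that
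$$\tfrac12\pi\otimes\mathbf 0+\tfrac18\pi\otimes\gamma'+\tfrac18\pi\otimes\gamma''+\tfrac14\pi\otimes\gamma'''$$
is balanced. After step $2$, the paths $\mathbf 0$ and $\gamma'$ have $S_t=0$, with wealth $w_0$ and $w'=w_0(1-|u|^2/2)$ respectively.

To *kick* one of these two paths by $v$ at time $t\ge3$, replace $c_t=0$ by $v$ divided by its wealth. In either case $y_s=v/s$ for all $s>t$. Kick weight $k$ of $\gamma'$ by $v$, and weight $k$ of $\mathbf 0$ by $-v$. This adds $\Delta kv$ to $\mathrm{Res}_t$, where $\Delta=1/w'-1/w_0>0$. For each $s>t$, it adds to $\mathrm{Res}_s$ the term
$$\kappa D\big[k(\cdot-v/s)+k(\cdot+v/s)-2k\big], \tag{8}$$
which is even in $v$.

Now take a smooth $f$ with $|f|\le k$. Perform this operation once with $((k+f)/2,v)$ and once with $((k-f)/2,-v)$. The effect at time $t$ is $\Delta fv$. The later effect is (8), independently of $f$.

Let $(\zeta_n)_{n\ge1}$ be a partition of unity with uniformly bounded derivatives, with $\zeta_n$ supported in $\{n-2\le|x|\le n\}$. Use the construction for every $t\ge3$, $n\ge1$ and $j\le d$, with
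$$k=\rho\,t^{-7/6}\zeta_n\pi,\qquad v=\epsilon n^{-3}\mathbf e_j,$$
where $\rho d\sum_tt^{-7/6}=1/8$ and $\epsilon<\min(1,w')$. This uses weight at most $\pi/8$ from each group.

At time $s$, the terms (8) sum to a smooth field bounded by $C\epsilon^2s^{-2}(1+|x|)^{-3}\pi$. By choosing the functions $f$ at time $s$, we can add any smooth field bounded by $c\epsilon s^{-7/6}(1+|x|)^{-3}\pi$. Here $c$ and $C$ do not depend on $\epsilon$. For small $\epsilon$, half of this range cancels (8), and the other half produces $g_s$. ∎

### C.2. Oscillating Residuals

For $g\in E_R$, let $[g]_{m,\tau}=\|g\|_m+\sup_tt^{-\tau}\|\sum_{s\le t}g_s\|_{C^m}$.

**Lemma C.2.** *For each $R$ there are $m_0$ and $\delta>0$ with the following property. If $g\in E_R$, all $[g]_{m,1/2}$ are finite and $[g]_{m_0,1/2}\le\delta$, then $g$ is the residual of a quiet ensemble that dominates $\frac18\pi\otimes\mathbf 0$.*

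*Proof.* Suppose that all $[g]_{m,\tau}$ are finite, where $0<\tau\le1/2$. Expand $g_t$ in a real Fourier series on a large cube and multiply by a cutoff. Split each mode into non-negative parts and rescale. This gives $g_t=\sum_nb_{n,t}k_n$, with $0\le k_n\in C_c^\infty(B_{R+1})$ and
$$|b_{n,t}|\le10^{-2},\qquad\Big|\sum_{s\le t}b_{n,s}\Big|\le10^{-2}t^\tau,\qquad\sum_n\|k_n\|_{C^m}\le C[g]_{m+d+1,\tau}.$$

Move weight $k_n/2$ to each of the two fading paths $c_t=b_{n,t}\pm0.9(-1)^t\mathbf e_1$. On these paths $\Psi\le-5/3$ after a fixed time. By (7) and (5), $a_t=O(t^{-5/6})$ and $y_t=O(t^{\tau-4/3})$, uniformly in $n$. By (4), the moves produce the residual $g_t$ up to a remainder which is $O(t^{\tau-4/3}[g]_{m+d+3,\tau})$ in $C^m$ and is supported in a fixed ball.

Apply this with $\tau=1/2$, leaving a remainder of order $t^{-5/6}$. Apply it to that remainder with $\tau=1/6$, leaving one of order $t^{-7/6}$.

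Moving weight $k$ to $(v,-v,0,\dots)$ adds $kv$ at time $1$ and otherwise affects only time $2$. The path $(0,v,-v,0,\dots)$ does the same for times $2$ and $3$. With $v=\pm\mathbf e_j/2$, these moves remove the remainder at times $1$ and $2$.

If $m_0$ is large and $\delta$ is small, the total weight moved is at most $\pi/8$ and the final remainder satisfies Lemma C.1. Add the moves to the ensemble which that lemma provides. ∎

### C.3. Cycles

Let $\sigma_*=(1,\dots,1)/\sqrt d$, and fix a large $\ell$ depending only on $d$. A *cycle* is a continuous, piecewise linear curve $\sigma:[0,\ell]\to\{1/2\le|\sigma|\le2\sqrt d\}$, with at most $20$ pieces and speed at most $1/2$, such that
$$\sigma(0)=\sigma(\ell)=\sigma_*,\qquad\int_0^\ell\Psi(\sigma,\dot\sigma)\,d\theta=0.$$
The constant curve is a cycle, and so is the reverse of any cycle.

Any closed polygon through $\sigma_*$ in this annulus, with at most six sides, can be *completed* to a cycle. Traverse it at speed $1/2$, and then make the radial excursion $\sigma_*\to\sigma_*/2\to2\sigma_*\to\sigma_*$. Pause at the two turning points, where $\Psi=-3/4$ and $\Psi=3$. Suitable pauses, of lengths $4\ell/5+O(1)$ and $\ell/5+O(1)$, give the correct duration and integral. The excursion contributes nothing to line integrals.

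Split time into blocks $I_n=\{t:n\ell<2\sqrt t\le(n+1)\ell\}$, $n\ge0$. Note that $|I_n|=O(n+1)$.

**Lemma C.3.** *There is $a>0$ such that, with $Y(\sigma)=a\sigma e^{|\sigma|^2/2}$, the following holds. For any cycles $\sigma^0,\sigma^1,\dots$, there is a tame path with $|y_t|\le C$ such that, for all $F\in C^1$ and all $n$,*
$$\sum_{t\in I_n}F(y_t,c_t)=\frac{|I_n|}{\ell}\int_0^\ell F\big(Y(\sigma^n),\dot\sigma^n\big)\,d\theta+O(\|F\|_{C^1}).$$
*The constants do not depend on the cycles.*

*Proof.* Take $|u|\le1/2$ and a large $n_1$. Prescribe $S_1=u$, and $S_t=\min\{(t-2)/2,\sqrt t\}\,\sigma_*$ for $t\ge2$ up to the start of $I_{n_1}$. Thereafter, let
$$S_t=\sqrt t\,\sigma^n(2\sqrt t-n\ell)\qquad(t\in I_n).$$
Then $|c_t|\le3/4$. For $n\ge n_1$, we have $c_t=\dot\sigma^n(2\sqrt t-n\ell)+O(t^{-1/2})$, except at $O(1)$ steps per block. Comparison with a Riemann sum gives the stated formula with $\sigma_t$ and $\sigma^n$ in place of $y_t$ and $Y(\sigma^n)$.

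Taking $F=\Psi$ and using (7), we see that $\log a_t$ changes by $O(n^{-2})$ across the whole of $I_n$, and by $O(n^{-1})$ within it. Hence $\log a_t=\log a_\infty+O(t^{-1/2})$ for some $a_\infty>0$.

Let $a^\circ$ be this limit when $u=0$ and all the cycles are constant. It does not depend on $n_1$. In general,
$$a_\infty=a^\circ\,(1-|u|^2/2)\,e^{O(1/n_1)},$$
where the last factor does not depend on $u$. For a fixed large $n_1$, we can therefore always choose $u$ so that $a_\infty=a:=0.95a^\circ$. Now (5) gives $y_t=Y(\sigma_t)+O(t^{-1/2})$, which proves the lemma. The blocks before $I_{n_1}$ are covered by the error term. ∎

For a cycle $\mathcal C$, define a vector measure and a probability measure by
$$\Gamma_{\mathcal C}=\frac1\ell\int_0^\ell\dot\sigma\,\delta_{Y(\sigma)}\,d\theta,\qquad\Lambda_{\mathcal C}=\frac1\ell\int_0^\ell\delta_{Y(\sigma)}\,d\theta.$$
Suppose that $\Gamma_{\mathcal C}+\Gamma_{\mathcal C'}=0$ and $0\le k\in C_c^\infty$. Put
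$$\bar k=\tfrac12k*(\Lambda_{\mathcal C}+\Lambda_{\mathcal C'}),\qquad\Phi=k*\Gamma_{\mathcal C}+\tfrac\kappa2D\big[k*(\Lambda_{\mathcal C}-\Lambda_{\mathcal C'})\big].$$

Given numbers $b_t\in[-1,1]$, choose signs $\epsilon_n$ so that
$$\sum_{j\le n}\Big(\epsilon_j|I_j|-\sum_{t\in I_j}b_t\Big)=O(n+1).$$
It suffices to choose each sign opposite to the current sum. Use $\mathcal C$ in block $n$ if $\epsilon_n=1$, and $\mathcal C'$ otherwise. By (4) and Lemma C.3, the resulting path $\gamma$ satisfies
$$\mathrm{Res}_t(k\otimes\gamma-\bar k\otimes\mathbf 0)=b_t\Phi+g_t',\qquad[g']_{m,1/2}\le C\|k\|_{C^{m+2}}. \tag{9}$$
If $\mathcal C'$ is the reverse of $\mathcal C$, then $\Phi=k*\Gamma_{\mathcal C}$, and the time averages of $\alpha_t(k\otimes\gamma)$ converge to $\bar k$.

**Lemma C.4.** *Every $\varphi\in C_c^\infty(B_R;\mathbb R^d)$ with zero moments is a $C^\infty$ limit of finite sums $\sum_ik_i*\Gamma_{\mathcal C_i}$. The weights $k_i$ are non-negative, are supported in a ball depending only on $R$, and satisfy $\sum_i\|k_i\|_{C^m}\le C\|\varphi\|_{C^{m+2}}$.*

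*Proof.* By the Poincaré lemma with compact supports, a test function of integral zero is the divergence of a test field, with linear dependence and bounds in each $C^m$. So $\varphi_i=\sum_j\partial_jB_{ij}$ for a matrix field $B$.

Moreover $\int\operatorname{tr}B=-\int\langle x,\varphi\rangle=0$, so $\operatorname{tr}B=\operatorname{div}b$ for a test field $b$. Adding $(\partial_ib_j-\delta_{ij}\operatorname{div}b)/(d-1)$ to $B_{ij}$ leaves $\varphi$ unchanged and makes $B$ trace-free.

The Jacobian of $Y$ is $H(s)=ae^{|s|^2/2}(I+ss^\top)$. For a matrix $M$, let $K_s(M)=MH(s)-(MH(s))^\top$. Fix a non-zero $\zeta\ge0$ in $C_c^\infty((1,2)^d)$, and define
$$G(M,M')=\sum_{i<j}\int\zeta(s)\,K_s(M)_{ij}\,K_s(M')_{ij}\,ds.$$
If $G(M,M)=0$, then $M(I+ss^\top)$ is symmetric on an open set of $s$, and hence for all $s$. This forces $Ms$ to be parallel to $s$ for all $s$. Thus the kernel of $G$ consists exactly of the scalar matrices. Since $B(x)$ is trace-free, there is $M(x)$, linear in $B(x)$, such that $G(M(x),\cdot)=-\langle B(x),\cdot\rangle$.

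For $s\in[1,2]^d$ and $i<j$, consider the rectangle
$$\{1\le\sigma_i\le s_i,\quad1\le\sigma_j\le s_j,\quad\sigma_l=s_l\text{ for }l\ne i,j\}.$$
Join its boundary to $\sigma_*$ by a segment traversed in both directions, and complete this to a cycle $\mathcal C_{ij}(s)$. With the appropriate orientation, Green's theorem gives, for any test field $f$ with Jacobian $\nabla f$,
$$\partial_{s_i}\partial_{s_j}\oint_{\mathcal C_{ij}(s)}\langle f(x_0+Y(\sigma)),d\sigma\rangle=K_s\big(\nabla f(x_0+Y(s))\big)_{ij}.$$
Set
$$k_{ij,s}(x_0)=\ell\,\partial_{s_i}\partial_{s_j}\Big[\zeta(s)\,K_s\big(M(x_0+Y(s))\big)_{ij}\Big].$$
Integrate by parts twice in $s$, and substitute $x=x_0+Y(s)$. This gives
$$\sum_{i<j}\iint\big\langle f,\,k_{ij,s}*\Gamma_{\mathcal C_{ij}(s)}\big\rangle\,dx\,ds=\int G(M,\nabla f)\,dx=-\int\langle B,\nabla f\rangle\,dx=\int\langle f,\varphi\rangle\,dx.$$
Hence $\varphi=\sum_{i<j}\int k_{ij,s}*\Gamma_{\mathcal C_{ij}(s)}\,ds$. The integrand is continuous in $s$ in every $C^m$, so Riemann sums converge. Finally, split each weight into non-negative parts, and reverse the cycle for the part that is subtracted. ∎

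### C.4. Bounded Residuals

**Proposition C.5.** *Let $R>0$.*

*(a) Every $g$ in some neighbourhood of $0$ in $E_R$, which may depend on $\kappa$, is the residual of an ensemble.*

*(b) There are a neighbourhood of $0$ in $E_R^0$ and a constant $C$, both independent of $\kappa\le\kappa_0$, with the following property. For each $\eta\in(0,1/2]$, every $g$ in the neighbourhood is the residual of a mixture of ensembles $(1-\eta)Q+\eta Q'$, where*
$$\sup_t\int|x|^4d\alpha_t(Q)\le C,\qquad\frac1T\sum_{t\le T}\alpha_t(Q)\to\pi\ \text{ weakly}.$$

*Proof.* We first realise $g$ approximately. Let $g\in E_R^0$ be small. Expand it in Fourier modes with a cutoff, and apply a fixed bounded projection onto the fields with zero moments. This gives $g_t=\sum_nb_{n,t}\varphi_n$, where $b_{n,t}\in[-1,1]$, each $\varphi_n$ has zero moments, and $\sum_n\|\varphi_n\|_{C^m}\le C\|g\|_{m+d+1}$.

Truncate the series, apply Lemma C.4, and use (9) with each cycle and its reverse. We obtain a finite sum
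$$\sum_i(k_i\otimes\gamma_i-\bar k_i\otimes\mathbf 0)$$
of total mass zero, with residual $\tilde g+g'$. Here $\tilde g$ is as close to $g$ in $E_{R'}$ as we wish, with $R'$ depending only on $R$. Also
$$[g']_{m,1/2}+\sum_i\|k_i\|_{C^m}\le C\|g\|_{m+d+5}.$$
For small $g$, Lemma C.2 gives a quiet ensemble with residual $-g'$, and $\sum_i\bar k_i\le\pi/8$. Adding the two measures yields an ensemble $Q$ with residual $\tilde g$. It has both properties in (b).

For general $g\in E_R$, we first correct the moments. Let $\mathcal C$ be the completion of the one-point polygon, and let $\mathcal C'$ be the constant cycle. Both have $\Gamma=0$. The means of $\Lambda_{\mathcal C}$ and $\Lambda_{\mathcal C'}$ differ by
$$z=a\big(\tfrac25e^{1/8}+\tfrac25e^2-e^{1/2}+O(1/\ell)\big)\sigma_*\ne0.$$
The corresponding field $\Phi$ has moments
$$\int\Phi=\frac\kappa2\,z\int k,\qquad\int\langle x,\Phi\rangle=\kappa\Big\langle z,\int xk\Big\rangle+\mathrm{const}\cdot\int k.$$
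Rotating the path rotates $z$, and translating $k$ along $z$ changes only the last moment. So $d+1$ such fields have linearly independent moment vectors. Using them in (9), with weights of size $O_\kappa(\|g\|_0)$, reduces the problem to the previous case.

We have shown that each $E_R$ contains a convex neighbourhood $\mathcal U_R$ of $0$ whose elements are limits, in some $E_{R'}$, of residuals of ensembles. To obtain equality, take $\lambda_j>0$ with $\sum_j\lambda_j=1$ and $\lambda_1=1-\eta$. Given $g\in\frac12\mathcal U_R$, choose $Q_1$ with
$$g-\lambda_1\mathrm{Res}(Q_1)\in\lambda_2\,\mathcal U_{R'}.$$
Then choose $Q_2$ so that the next remainder lies in $\lambda_3\mathcal U_{R''}$. Continue in this way, with remainders tending uniformly to zero. The ensemble $\sum_j\lambda_jQ_j$ has residual $g$. This proves (a). For (b), take $Q_1=Q$ from the first construction, whose neighbourhood does not depend on $\kappa$. ∎

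## D. From Ensembles to Runs

In this appendix $L$ is fixed. The aim is to add an oscillation to the gradient at one time $t$ that is almost invisible at every other time.

### D.1. Spreading a Path

**Lemma D.1.** *Let $\gamma$ be tame, $t\ge1$ and $\eta>0$. There is a family of tame paths $\gamma^p$, where $p$ has a smooth, compactly supported probability density on a manifold, such that on the support:*

1. *$\sup_s(|c_s^p-c_s|+|y_s^p-y_s|)\le\eta$;*
2. *the $p$-derivatives of $c_s^p$ and $y_s^p$ of each order are bounded uniformly in $s$;*
3. *$p\mapsto c_t^p$ is a submersion, and $|\nabla_p\langle\xi,y_s^p-y_t^p\rangle|$ is bounded below by a positive constant, uniformly over $s\ne t$ and unit vectors $\xi$.*

*Proof.* We first reduce to the case $\liminf_s|y_s|>0$. Suppose that $\gamma$ is fading. Take $q\in(\sup_s|c_s|,1)$ and $r_+>1$ with $(r_+-1/4)^2(1-q^2)\ge3$. For a large $j_0$, define a new path by
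$$\tilde S_s=S_s+r_s\sqrt s\,\mathbf e_1.$$
Here $r_s=0$ for $s\le2^{j_0}$, and $r_s$ is affine in $\log s$ on each dyadic interval. Writing $h_j=\log(\tilde a_{2^j}/a_{2^{j_0}})$ for $j\geq j_0$, we set $r_{2^{j+1}}=1/2$ if $h_j\ge0$, and $r_{2^{j+1}}=r_+$ otherwise.

Then $\tilde c_s-c_s=O(2^{-j_0/2})$, so $|\tilde c_s|\le q$. By (7), $\log\tilde a_s$ varies by at most a constant $C$, independent of $j_0$, on each dyadic interval beyond $2^{j_0}$. There are two cases to note.

- If $h_{j-1},h_j\ge0$, then $\Psi\le-7/16$ on $(2^j,2^{j+1}]$, and so $h_{j+1}\le h_j$.
- If $h_{j-1},h_j<0$, then $\Psi\ge1$ there, and so $h_{j+1}\ge h_j$.

By induction, $|h_j|\le2C$. So $\tilde a_s$ stays within a constant factor of $a_{2^{j_0}}$, which tends to $0$ as $j_0\to\infty$. Also $|\tilde\sigma_s|\ge1/4$ eventually. By (5), the new path is uniformly close to $\gamma$ in both $c$ and $y$, and $\liminf_s|\tilde y_s|>0$.

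We may thus take $n\ge t+2$ with $\inf_{s>n}|y_s|>0$. Let $p=(c_1',\dots,c_{n-1}',O)$ be close to $(c_1,\dots,c_{n-1},I)$, with $O\in SO(d)$. Choose $c_n'$ so that $S_n'=S_n$, keep all later outcomes, and rotate the whole path by $O$. For $s>n$, we then have
$$c_s^p=Oc_s,\qquad y_s^p=\omega\,Oy_s,\qquad\omega=w_n'/w_n.$$
This gives properties 1 and 2, and $c_t^p=Oc_t'$ is a submersion.

For $2\le s\le n$, the polynomial $\det(\partial y_s'/\partial c_{s-1}')$ is non-zero, since it equals $(w_0/s)^d$ at the origin. The polynomial map $\partial\omega/\partial c_{n-1}'$ is also non-zero. Indeed, when $c_1'=\dots=c_{n-2}'=0$,
$$w_n'=w_0\big(1+\langle S_n-c_{n-1}',c_{n-1}'\rangle/n\big).$$
Support the density of $p$ near a point where none of these vanishes.

For $s\le n$, property 3 follows by varying $c'_{\max(s,t)-1}$. For $s>n$, the map $p\mapsto(y_t^p,\omega,O)$ is a submersion, because it is triangular in $(c_{t-1}',c_{n-1}',O)$. If $t=1$, omit the component $y_1^p=0$. Since $d\ge2$, the map $(\omega,O)\mapsto\omega Oy$ is a submersion, uniformly for $|y|$ bounded below. This proves property 3. ∎

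### D.2. Adding an Oscillation

**Lemma D.2.** *Let $P$ be a balanced ensemble and $t\ge1$. There are balanced ensembles $P'$ arbitrarily close to $P$, both weakly and in $\sup_sd_{\rm BL}(\alpha_s(P'),\alpha_s(P))$, such that*
$$\|J_t(P')-J_t(P)\|_{L^1}\ge V_t(P)/(30d).$$

*Proof.* Assume that $V_t(P)>0$. Let $Q=\sum_{i\le n}k_i\otimes\gamma_i$ be a finite part of $P$ carrying almost all its mass. Replace each $\gamma_i$ by the random path of Lemma D.1, and call the result $\tilde Q$.

As $\eta\to0$, (4) shows that $\mathrm{Res}(\tilde Q-Q)\to0$ in $E_R$, where $R$ depends only on $Q$. Also $V_t(\tilde Q)\to V_t(Q)\ge V_t(P)-4(P-Q)(\Omega)$. We may therefore assume that $V_t(\tilde Q)\ge0.9V_t(P)$.

Let $\alpha=\alpha_t(\tilde Q)$ and $\bar c=J_t(\tilde Q)/\alpha$, and let $\Sigma$ be the density of
$$\int(c_t-\bar c(x_t))(c_t-\bar c(x_t))^\top\delta_{x_t}\,d\tilde Q.$$
These functions are smooth on $\{\alpha>0\}$, and $\int\operatorname{tr}\Sigma=V_t(\tilde Q)$. The matrix $\Sigma$ is positive definite on this set, because $p\mapsto c_t^p$ is a submersion.

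Take finitely many small disjoint closed cubes in $\{\alpha>0\}$, with cutoffs $0\le\chi_l\le1$ supported in them. Let $\lambda_l$ and $\xi_l$ be the top eigenvalue and a corresponding unit eigenvector of $\Sigma$ at the centre of the $l$-th cube. By continuity, we can arrange that
$$|\lambda_l\Sigma^{-1}\xi_l|\le2\ \text{ on the $l$-th cube},\qquad\sum_l\lambda_l\int\chi_l\ge\frac{V_t(\tilde Q)}{2d}.$$
For large $N$, put
$$r_N(x)=\frac1{8\kappa N}\sum_l\lambda_l\chi_l(x)\sin(N\langle\xi_l,x\rangle),\qquad q_N=-\Sigma^{-1}(\kappa Dr_N+r_N\bar c).$$
Multiply $\tilde Q$ by the factor
$$1+\frac{r_N(x_t)}{\alpha(x_t)}+\big\langle q_N(x_t),\,c_t-\bar c(x_t)\big\rangle.$$
This factor is positive, since $|q_N|\le1/4+O(1/N)$. By the Riemann–Lebesgue lemma in $x_0$, the reweighted measure converges weakly to $\tilde Q$ as $N\to\infty$.

At time $t$, the density $\alpha_t$ changes by $r_N$, and $J_t$ changes by $r_N\bar c+\Sigma q_N=-\kappa Dr_N$. Hence $\mathrm{Res}_t$ does not change at all. The mean of $|\cos|$ exceeds $0.6$, so
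$$\lim_{N\to\infty}\|\kappa Dr_N\|_{L^1}\ge\frac{0.6}{8}\cdot\frac{0.9V_t(P)}{2d}>\frac{V_t(P)}{30d}.$$

At a time $s\ne t$, the changes in $\alpha_s(x)$ and $J_s(x)$ are finite sums of integrals
$$\int\vartheta(x,p)\,\exp\big(\pm\mathrm iN\langle\xi_l,\,x-y_s^p+y_t^p\rangle\big)\,dp.$$
The amplitudes $\vartheta$ have support in a fixed compact set, and their derivatives are bounded uniformly in $s$ and $N$. By Lemma D.1, we may integrate by parts in $p$ as often as we like, gaining a factor $1/N$ each time. These changes therefore tend to zero in every $C^m$, uniformly in $s$.

Fix a large $N$ and replace the integral over $p$ by a fine Riemann sum. By property 2 of Lemma D.1, the error is small in every $C^m$, uniformly in $s$. Add back $P-Q$, and normalise the total mass, which is close to $1$. The result is an ensemble $P''$ that is close to $P$ in both senses and satisfies the required inequality with a fixed margin. Its residual $g$ is as small in $E_R$ as we wish.

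Finally, let $\beta>0$ be small and fixed before $\eta$ and $N$ are chosen. Proposition C.5(a) gives an ensemble $Q'$ with residual $-(1-\beta)g/\beta$. Take $P'=(1-\beta)P''+\beta Q'$. ∎

### D.3. Theorem 3.5

Let $X_0$ be the set of balanced ensembles $P'$ with $\sup_td_{\rm BL}(\alpha_t(P'),\alpha_t(P))<\varepsilon$. Let $X$ be its closure in the weak topology on probability measures on $\Omega$. Then $X$ is non-empty and completely metrisable. The maps $x_t$ and $c_t$ are continuous on $\Omega$. Hence every element of $X$ is balanced and has marginals within $\varepsilon$ of those of $P$.

Mollifying $J_t$ gives continuous maps $X\to L^1$, by the uniform tails in $\mathcal M_L$. These maps converge pointwise to $J_t:X\to L^1$. By Baire's theorem on pointwise limits, the continuity points of $J_t$ form a dense $G_\delta$ set. So there is $P_*\in X$ at which every $J_t$ is continuous.

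Fix $t$, and take $P_n\in X_0$ converging to $P_*$. Lemma D.2 gives $P_n'\in X_0$, also converging to $P_*$, with
$$V_t(P_n)\le30d\,\|J_t(P_n')-J_t(P_n)\|_{L^1}\longrightarrow0.$$
Both $J_t(P_n)$ and $\alpha_t(P_n)$ converge in $L^1$, and $(J,\alpha)\mapsto|J|^2/\alpha$ is Lipschitz on $\{|J|\le\alpha\}$. Therefore $V_t(P_*)=\lim_nV_t(P_n)=0$. This holds for every $t$, so Lemma A.1 shows that $\mu_t=\alpha_t(P_*)$ is the required $L$-run. ∎

## E. The Main Theorems

Suppose that $h\in C_c^\infty$ satisfies
$$\int h=0,\qquad\int xh=0,\qquad\int|x|^2h=0,\qquad\pi+h\ge0. \tag{10}$$
The ensemble $(\pi+h)\otimes\mathbf 0$ has the constant residual $\kappa Dh$. This lies in some $E_R^0$, since $\int Dh=\int xh$ and $\int\langle x,Dh\rangle=\int(|x|^2-d)h$.

### E.1. Theorem 3.4

Choose $h\ne0$ satisfying (10), and so small that Proposition C.5(b) applies to $-\kappa Dh$. For any $\eta\in(0,1/2]$, the ensemble
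$$\tfrac12(\pi+h)\otimes\mathbf 0+\tfrac12\big((1-\eta)Q+\eta Q'\big)$$
is balanced. Theorem 3.5, with $\varepsilon=\eta$, gives an $L$-run such that
$$\limsup_T\,d_{\rm BL}(\bar\mu_T,\pi+h/2)\le2\eta.$$
Take $2\eta<d_{\rm BL}(\pi+h/2,\pi)$ and apply Pinsker's inequality. ∎

### E.2. Theorem 3.3

Statement 2 implies statement 3, because $W_2^2(\cdot,\nu)$ is convex under mixtures. Statement 3 implies statement 1 by Proposition 3.1, because the first two moments are continuous in $W_2$.

Assume statement 1. We first reduce to the case $\nu=\pi+h$, with $h$ as in (10). Approximate $\nu$ in $W_2$ by a centred probability density $p\in C_c^\infty$. Let $\chi$ be a radial cutoff equal to $1$ on a large ball, and form
$$(1-\chi)\pi+\Big(\int\chi\,d\pi\Big)p.$$
Dilating $p$ by a factor close to $1$ makes the second moment exactly $d$. The resulting density has the required form and is close to $\nu$.

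Now take $\kappa_0=1$ and fix $\beta\in(0,1)$. For all sufficiently large $L$, Proposition C.5(b) applies to $-(1-\beta)\kappa Dh/\beta$. Then
$$(1-\beta)\,\nu\otimes\mathbf 0+\beta\big((1-\eta)Q+\eta Q'\big)$$
is a balanced ensemble. Let $\nu_t=(1-\beta)\nu+\beta\alpha_t(Q)$. We have $W_2^2(\nu_t,\nu)\le C\beta$, with $C$ independent of $t$, $L$, $\beta$ and $\eta$. We may therefore suppose that $\beta$ was chosen so that $W_2(\nu_t,\nu)\le\varepsilon/2$ for all $t$.

Theorem 3.5 gives an $L$-run with $\sup_td_{\rm BL}(\mu_t,\nu_t)\le3\eta$. For fixed $L$, the fourth moments of $\mu_t\in\mathcal M_L$ and of $\nu_t$ are bounded independently of $t$ and $\eta$. These measures thus lie in one $W_2$-compact set, on which $d_{\rm BL}$ and $W_2$ are uniformly equivalent. For small $\eta$ we obtain $\sup_tW_2(\mu_t,\nu_t)\le\varepsilon/2$. Since $\mu_0=\mu_1$, statement 2 follows. ∎
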